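# The Width of a Safe Network: Sharp Transfer of Failure Risk from Mean-Field Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many units a softmax policy network needs in order to inherit a small failure risk from an infinitely wide one. Suppose that the features are bounded by $L$ and that some parameter law has risk at most $\alpha e^{-\lambda}$. For failure within $H$ actions, the width that guarantees risk $\alpha$ is asymptotically $L^2H\log(1/\alpha)/\lambda$. For the geometric risk with discount factor $\beta$, it is $L^2\log^2(1/\alpha)/(4\lambda(1-\beta))$. Both formulas hold for small tolerances, long horizons and margins $\lambda$ between a constant and a multiple of $\log(1/\alpha)$. The existing transfer bound requires a width of order $\alpha^{-2}$. Independent sampling of the units attains our widths on arbitrary state and action spaces, and no choice of units or weights improves the constants in the worst case. For larger margins we find the order of the width. It contains a second term, which arises because the environment can learn the network from its actions. As an application, the price–risk bound of a clipped barrier with price $m$ carries over to networks of width $O(\log^2m)$.

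## 1. Introduction

An operator who must not exhaust a fuel tank or a wear allowance usually tolerates only a very small probability of doing so. Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen [10] put a price on this risk through a clipped barrier reward. They analyze learning at the level of a probability law over network units, which represents an infinitely wide network. The controller that is deployed has finitely many units.

To pass from the law to a network, they sample $n$ units independently and bound the change in risk by a multiple of $n^{-1/2}$. They observe that an error of one percent already calls for about a million units. Since the bound is additive, a tolerance $\alpha$ calls for order $\alpha^{-2}$ units. We ask whether a safe policy really has to be wide, and what the right width is.

### 1.1. The problem

Let $\tau$ be the index of the action at which a budget is first exceeded. The finite-horizon risk and the geometric risk are
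$$
p_T=\mathbb P(\tau\le T),\qquad q_\beta=\mathbb E[\beta^\tau\mathbf 1_{\{\tau<\infty\}}].
$$
A *network of width $n$* is a parameter law with at most $n$ atoms. Fix a feature bound $L>0$, a tolerance $\alpha\in(0,1)$ and a *margin* $\lambda>0$. The *required width* $n_T(\alpha,\lambda)$ is the least $n$ such that, in every model of Sect. 2 and for every parameter law $\mu$,
$$
p_T(\mu)\le\alpha e^{-\lambda}\quad\Longrightarrow\quad p_T(\nu)\le\alpha\ \text{ for some network $\nu$ of width $n$.}\tag{1}
$$
We define $n_\beta(\alpha,\lambda)$ in the same way with $q_\beta$. The network in (1) may be chosen with full knowledge of the model. Throughout,
$$
H=T+1,\qquad \ell=\log(1/\alpha),\qquad \theta=\log(1/\beta).
$$

### 1.2. Contributions

(1) We prove multiplicative transfer bounds for independently sampled units (Theorems 1 and 2). They are nonasymptotic and assume only bounded measurable features. The width needed for a given relative accuracy falls from order $\alpha^{-2}$ to order $\log(1/\alpha)$ for $p_T$, and to order $\log^2(1/\alpha)$ for $q_\beta$. For the clipped value, the dependence on the price falls from $m^2$ to $\log^2m$ (Corollary 3).

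(2) We determine the required widths with their leading constants (Theorem 5). This is our main result. The lower bounds apply to all networks at once, so in the worst case neither training nor reweighting the units does asymptotically better than sampling them.

(3) We determine the order of the required widths at large margins (Theorem 6). The dependence on the margin changes from $1/\lambda$ to $1/\sqrt\lambda$ when $\lambda$ passes $\ell^2$.

### 1.3. Relation to existing work

Mean-field softmax policies are studied in [1, 9]. The closest result to ours is the population-to-network theorem of [10, Sect. 5.1]. It gives each of the bounds
$$
|p_T(\mu_n)-p_T(\mu)|\le\frac{L\sqrt H}{2\sqrt{n\zeta}},\qquad
|q_\beta(\mu_n)-q_\beta(\mu)|\le\frac{L}{2\sqrt{n(1-\beta)\zeta}}\tag{2}
$$
with probability at least $1-\zeta$, where $\mu_n$ is the sampled network. Sampling from a convex hull is Maurey's method, which Barron [3] applied to networks. Its optimality for approximation in norm is studied in [12]. The width needed to follow a training trajectory [17] is a separate question.

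A softmax network is an exponential mechanism [11] whose data are its units. Max-information bounds [7, 16] compare such a mechanism on a sample with the same mechanism on an independent sample. We need a comparison with the population mechanism. That comparison can be made one step at a time, as in the hybrid argument of [15], if the error of every score is controlled. The resulting margin is proportional to that error, and so decays as $n^{-1/2}$. Our margin decays as $1/n$ and requires no uniform control over states or actions.

We use several known ideas. Rényi divergences bound the probabilities of rare events, as in [2]. The first step of our main estimate is Csiszár's argument for convex sets of laws [5]. We then use the regret bound of the exponentiated gradient method [8], following the principle that regret bounds yield martingale inequalities [14]. The lower bounds in Theorem 6 adapt the grouping argument of Montgomery-Smith [13] and the boosting attack of Blum and Hardt [4].

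Section 2 gives the model, and Sects. 3 and 4 give the results. The proofs are in Appendices A and B.

## 2. Budgets, policies and losses

We work in the setting of [10]. States $y_t$ and actions $a_t$ take values in Polish spaces. The initial law and the Borel transition kernel do not depend on the policy. The state includes the remaining reserves. Consumption is nonnegative, and $\tau$ is the first $t$ for which a reserve in $y_{t+1}$ is negative.

A *model* consists of these dynamics, an action reference $\rho(da\mid y)$ and a jointly measurable feature $\psi(y,a,x)$, $x\in\mathbb R^d$, with $|\psi|\le L$. A law $\nu$ on $\mathbb R^d$ defines a score and a policy by
$$
f_\nu(y,a)=\int\psi(y,a,x)\,\nu(dx),\qquad \pi_\nu(da\mid y)\propto e^{f_\nu(y,a)}\rho(da\mid y).
$$
We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for probability and expectation under $\pi_\nu$. Given $\mu$, the *sampled network* is $\mu_n=n^{-1}\sum_i\delta_{X_i}$, where $X_1,\dots,X_n$ are independent with law $\mu$. The units are drawn once and kept for the whole trajectory. Expectation over them is written $\mathbb E_X$.

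A *loss with horizon $H$* is a functional $\Phi(\nu)=\mathbb E_\nu\varphi$, where $\varphi$ is a measurable function of $(y_0,a_0,\dots,a_{H-1},y_H)$ with values in $[0,1]$. The risk $p_T$ is an example. A *discounted loss* has the form
$$
\Phi=\sum_{h\ge1}(1-\beta)\beta^{h-1}\Phi_h,
$$
where $\Phi_h$ is a loss with horizon $h$. The choice $\Phi_h=p_{h-1}$ gives $q_\beta$.

The clipped barrier reward at price $m$ takes values in $[-m,\bar u]$ and equals $-m$ from action $\tau$ onward. Let $V_m$ be its expected discounted sum, and call $R_m=\bar u/(1-\beta)-V_m$ the *shortfall*. The value certificate of [10, Proposition 1] states that every policy satisfies
$$
q_\beta\le\frac{1-\beta}{m+\bar u}\,R_m .\tag{3}
$$
The right side of (3) is itself a discounted loss.

## 3. Transfer of small risks

### 3.1. A fixed horizon

Let $Z$ be the density of the averaged path law $\mathbb E_X\mathbb P_{\mu_n}$ with respect to $\mathbb P_\mu$, on paths of $H$ actions. Put
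$$
\varepsilon=\frac{L^2H}{n},\qquad
M(\varepsilon,\ell)=\varepsilon\Bigl(\sqrt{\ell+2\varepsilon}+\sqrt{2+2\varepsilon}\Bigr)^2 .
$$

**Theorem 1 (Multiplicative transfer).** *For every model, law $\mu$, width $n$ and $s\in(0,1)$,*
$$
(\mathbb E_\mu Z^r)^{1/r}\le\exp\frac{2\varepsilon}{1-s},\qquad r=1+\frac s\varepsilon .\tag{4}
$$
*Let $\Phi$ be a loss with horizon $H$ and $k\ge1$ an integer. If $\Phi(\mu)\le\alpha e^{-\lambda}$ and $\lambda\ge kM(\varepsilon,\ell)$, then*
$$
\mathbb E_X[\Phi(\mu_n)^k]\le\alpha^k .\tag{5}
$$

For $k=1$ the mean risk of the sampled network meets the tolerance, so some network with equal weights meets it. For general $k$, Markov's inequality shows that the risk exceeds $2\alpha$ with probability at most $2^{-k}$. The additive bound on utility in [10] applies to the same sample, so the two guarantees can be combined by a union bound.

**Example 1 (A tolerance of one in a million).** Let $L=1$, $H=100$ and $p_T(\mu)\le5\cdot10^{-7}$. With $4{,}000$ units and $\alpha=10^{-6}$ we have $M<\log2$, so the mean risk is at most $10^{-6}$. With $20{,}000$ units we have $5M<\log 2$, so the risk is at most $2\cdot10^{-6}$ with probability at least $31/32$. Obtaining the second conclusion from (2) takes more than $3\cdot10^{14}$ units.

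### 3.2. The geometric risk and the price

For a discounted loss, the relevant measure of width is $N=n\theta/L^2$.

**Theorem 2 (Transfer of discounted losses).** *Let $\eta\in(0,1)$ satisfy $c_\eta:=1-\eta-2/(N\eta)>0$. For every model, law $\mu$, discounted loss $\Phi$ and $\lambda>0$,*
$$
\mathbb E_X\Phi(\mu_n)\le e^\lambda\,\Phi(\mu)+\frac1\beta\exp\Bigl(\frac3\eta-2c_\eta\sqrt{\lambda N}\Bigr).\tag{6}
$$

**Corollary 3 (The price of risk at finite width).** *Let $N\ge16$ and $0<\delta\le(m+\bar u)/(1-\beta)$, and put*
$$
\lambda=\frac4N\Bigl(6+\log\frac{m+\bar u}{\beta(1-\beta)\delta}\Bigr)^2 .
$$
*Then $\mathbb E_XR_m(\mu_n)\le e^\lambda R_m(\mu)+\delta$ for every law $\mu$. If $\widehat\nu$ maximizes $V_m$ up to $\delta$ over networks of $n$ equally weighted units, then*
$$
q_\beta(\widehat\nu)\le\frac{1-\beta}{m+\bar u}\bigl[e^\lambda R_m(\mu)+2\delta\bigr].\tag{7}
$$

At fixed $L$, $\beta$, $\bar u$ and $\delta$, a width of order $\log^2m$ keeps $\lambda$ bounded. The finite network then has risk $O(1/m)$ whenever some law has bounded shortfall at that price. The additive value bound of [10] needs a width of order $m^2$ for this conclusion.

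**Remark 4 (Noisy training at equilibrium).** The particle system of [10, Sect. 4.2], regularized only by relative entropy of strength $\kappa$ to a prior $\Gamma$, has an equilibrium density proportional to $\exp(nV_m/\kappa)$ with respect to $\Gamma^{\otimes n}$. By the Gibbs variational principle, this law minimizes $\mathbb ER_m+(\kappa/n)D_{\rm KL}(\cdot\,\|\Gamma^{\otimes n})$. Comparison with $\mu^{\otimes n}$ shows that its mean geometric risk satisfies (7), with $\delta+\kappa D_{\rm KL}(\mu\|\Gamma)$ in place of $2\delta$. This holds for every $\kappa>0$, without a curvature condition.

## 4. The required width

### 4.1. The leading constants

**Theorem 5 (Required width).** *Fix $L,\lambda_0,C_0>0$. Let $\alpha\to0$, and let the margin vary in the range $\lambda_0\le\lambda\le C_0\log(1/\alpha)$.*

*(i) If $H/\log(1/\alpha)\to\infty$, then*
$$
n_T(\alpha,\lambda)=(1+o(1))\,\frac{L^2H\log(1/\alpha)}{\lambda}.
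$$

*(ii) If $\beta\to1$, at any rate, then*
$$
n_\beta(\alpha,\lambda)=(1+o(1))\,\frac{L^2\log^2(1/\alpha)}{4\lambda(1-\beta)}.
$$

*In both cases the upper bound is attained by the mean risk of the sampled network.*

The theorem gives the rate of exchange between width and margin. A law with finite-horizon risk $\alpha/2$ needs about $L^2H\log_2(1/\alpha)$ units. A law with finite-horizon risk $\alpha^2$ needs about $L^2H$ units, however small the tolerance.

The second logarithm in (ii) comes from the timing of failure. For a failure at time $T$, discounting supplies $\theta T$ of the required exponent $\ell$, and the policy must supply the remaining $\ell-\theta T$. By (i), this takes about $L^2T(\ell-\theta T)/\lambda$ units. The maximum is at $T=\ell/(2\theta)$, which accounts for the factor $1/4$.

### 4.2. Large margins and narrow networks

The action densities of two represented policies differ by a factor of at most $e^{4L}$. One unit therefore suffices in (1) when $\lambda\ge4LH$. The next theorem covers the margins from $\ell$ up to a constant fraction of this value.

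**Theorem 6 (Required width at large margins).** *There are constants $c,C>0$, depending only on $L$, such that for $C\le\ell\le\lambda\le cH$,*
$$
c\,H\Bigl(\frac\ell\lambda+\frac1{\sqrt\lambda}\Bigr)\le n_T(\alpha,\lambda)\le C\,H\Bigl(\frac\ell\lambda+\frac1{\sqrt\lambda}\Bigr).\tag{8}
$$
*The same statement holds for $n_\beta(\alpha,\lambda)$, with $\ell/\theta$ in place of $H$ in the condition and in the bounds.*

The margin $M(\varepsilon,\ell)$ of Theorem 1 has order $\varepsilon\ell+\varepsilon^2$ for $\ell\ge1$, and (8) shows that both terms are needed. The first comes from rare states at which the network's score happens to be inaccurate. For the second, the environment uses the early actions to construct such a state. The proof gives, for $Cn\le H\le n^2$, a model in which a parameter law has risk at most $\exp(-c(H/n)^2)$, while every network of width $n$ fails with probability at least $c$.

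The lower bounds use one resource, two actions, finitely many physical states and a scalar parameter. They also hold for smooth features (Remark 8).

## 5. Scope and conclusion

Theorems 1 and 2 hold in every model. Theorems 5 and 6 concern the worst model, and a particular task may need far fewer units. We obtain exact constants only in the limits of Theorem 5. The results do not bound the time needed to train a network.

Within this scope, a small tolerance has only a logarithmic cost in width. A constant factor of slack in the population risk is enough to deploy with order $H\log(1/\alpha)$ units at a fixed horizon, and with order $\log^2(1/\alpha)/(1-\beta)$ units for the geometric risk. No construction needs asymptotically fewer units than independent sampling on all models.

## Appendix A. Proofs of the transfer bounds

### A.1. A fixed horizon

We bound $Z^r$ on each path by a constant times the likelihood ratio of one history-dependent policy. That ratio has mean one.

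*Proof of Theorem 1.* Write $\Delta_\nu=f_\nu-f_\mu$ and $\pi_t=\pi_\mu(\cdot\mid y_t)$. For a bounded measurable function $g(y,a)$, put
$$
\mathcal L_t(g)=g(y_t,a_t)-\log\int e^{g(y_t,a)}\pi_t(da),\qquad \mathcal L=\sum_{t<H}\mathcal L_t .
$$
Each $\mathcal L_t$ is concave in $g$. The transition kernels cancel in the likelihood ratio, so $Z=\mathbb E_X\exp\mathcal L(\Delta_{\mu_n})$. We fix the path in the first three steps.

*Step 1: reduction to one law.* Let $Q$ be the law of the units with density $\exp\mathcal L(\Delta_{\mu_n})/Z$ relative to $\mu^{\otimes n}$. This density is bounded and symmetric. Let $\nu$ be the common marginal of $Q$, and put $K=D_{\rm KL}(\nu\|\mu)$. We have $\mathbb E_Q\Delta_{\mu_n}=\Delta_\nu$ and
$$
D_{\rm KL}(Q\|\mu^{\otimes n})=D_{\rm KL}(Q\|\nu^{\otimes n})+nK\ge nK .
$$
Jensen's inequality therefore gives
$$
\log Z=\mathbb E_Q\mathcal L(\Delta_{\mu_n})-D_{\rm KL}(Q\|\mu^{\otimes n})\le\mathcal L(\Delta_\nu)-nK.\tag{A.1}
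$$

*Step 2: scaling the score.* Pinsker's inequality gives $\|\Delta_\nu\|_\infty^2\le2L^2K$. Let $\Theta(u)=\log\int e^{u\Delta_\nu(y_t,a)}\pi_t(da)$. Its second derivative is a variance of $\Delta_\nu$, so $\Theta(u)-L^2Ku^2$ is concave. This function vanishes at zero, and hence
$$
\Theta(r)\le r\Theta(1)+r(r-1)L^2K .
$$
Summing over $t$ and using $(r-1)L^2H=sn$ gives $r\mathcal L(\Delta_\nu)\le\mathcal L(r\Delta_\nu)+rsnK$. With (A.1),
$$
r\log Z\le\mathcal L(r\Delta_\nu)-AK,\qquad A=rn(1-s)>0.\tag{A.2}
$$

*Step 3: removing the dependence on the future.* The law $\nu$ depends on the whole path. We replace it by laws $\nu_t$ that depend only on the history before action $t$. Set $\nu_0=\mu$. Given $\nu_t$, define
$$
\widetilde\pi_t(da)\propto e^{r\Delta_{\nu_t}(y_t,a)}\pi_t(da),\qquad
G_t(x)=r\Bigl[\psi(y_t,a_t,x)-\int\psi(y_t,a,x)\,\widetilde\pi_t(da)\Bigr],
$$
and let $\nu_{t+1}(dx)\propto e^{G_t(x)/A}\nu_t(dx)$. The tangent inequality for the concave function $\mathcal L_t$ is
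$$
\mathcal L_t(r\Delta_\nu)\le\mathcal L_t(r\Delta_{\nu_t})+\int G_t\,d(\nu-\nu_t).\tag{A.3}
$$
Since $|G_t|\le2rL$, the Gibbs variational inequality and Hoeffding's lemma give
$$
\begin{aligned}
\sum_{t<H}\int G_t\,d\nu-AK&\le A\log\int e^{\sum_tG_t/A}\,d\mu\\
&=A\sum_{t<H}\log\int e^{G_t/A}\,d\nu_t
\le\sum_{t<H}\int G_t\,d\nu_t+\frac{2r^2L^2H}{A}.
\end{aligned}
$$
The last term equals $2r\varepsilon/(1-s)$. Together with (A.2) and (A.3), this yields
$$
Z^r\le\exp\Bigl(\frac{2r\varepsilon}{1-s}\Bigr)\prod_{t<H}\frac{d\widetilde\pi_t}{d\pi_t}(a_t).
$$

*Step 4: taking expectations.* The kernel $\widetilde\pi_t$ is determined by the history up to $y_t$. Each factor in the product thus has conditional mean one under $\mathbb P_\mu$, and (4) follows.

For $0\le\varphi\le1$, Hölder's inequality and $1-1/r=s/(s+\varepsilon)$ give
$$
\mathbb E_X\Phi(\mu_n)=\mathbb E_\mu[Z\varphi]\le\Phi(\mu)^{s/(s+\varepsilon)}\exp\frac{2\varepsilon}{1-s}.
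$$
When $\Phi(\mu)\le e^{-\ell-\lambda}$, the right side is at most $e^{-\ell}$ provided that
$$
\lambda\ge\Bigl(1+\frac\varepsilon s\Bigr)\Bigl(\ell+\frac{2\varepsilon}{1-s}\Bigr)-\ell
=\varepsilon\Bigl[\frac{\ell+2\varepsilon}{s}+\frac{2+2\varepsilon}{1-s}\Bigr].
$$
The minimum over $s\in(0,1)$ is $M(\varepsilon,\ell)$. This proves (5) for $k=1$.

For general $k$, run $k$ independent trajectories of the same policy one after another. Then $\Phi^k$ is the expectation of the product of the $k$ values of $\varphi$. The argument above applies unchanged to this sequence of $kH$ actions, with tolerance $\alpha^k$ and margin $k\lambda$. Since $M(k\varepsilon,k\ell)\le k^2M(\varepsilon,\ell)\le k\lambda$, it gives (5). ∎

### A.2. Discounted losses and the price

*Proof of Theorem 2.* At horizon $h$ we have $\varepsilon=\theta h/N$. Apply (4) with $s=1-\eta$. On $\{Z>e^\lambda\}$ we have $Z\le e^{-(r-1)\lambda}Z^r$. Since $r\varepsilon\le1+\varepsilon$,
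$$
\mathbb E_X\Phi_h(\mu_n)\le e^\lambda\Phi_h(\mu)+\exp\Bigl(-\frac{s\lambda N}{\theta h}+\frac2\eta+\frac{2\theta h}{N\eta}\Bigr).
$$
The arithmetic–geometric mean inequality and $s\ge c_\eta$ give
$$
\frac{s\lambda N}{\theta h}\ge2c_\eta\sqrt{\lambda N}-c_\eta\theta h .
$$
As $c_\eta+2/(N\eta)=1-\eta$, the exponential is at most $\beta^{-(1-\eta)h}\exp(2/\eta-2c_\eta\sqrt{\lambda N})$. Finally, $1-\beta^\eta\ge\eta(1-\beta)$ by concavity, so
$$
\sum_{h\ge1}(1-\beta)\beta^{h-1}\beta^{-(1-\eta)h}=\frac{1-\beta}{\beta}\,\frac{\beta^\eta}{1-\beta^\eta}\le\frac1{\beta\eta}\le\frac{e^{1/\eta}}\beta .
$$
Summing over $h$ proves (6). ∎

*Proof of Corollary 3.* Apply (6) to $\Phi=(1-\beta)R_m/(m+\bar u)$ with $\eta=1/2$, so that $c_\eta\ge1/4$. For the stated $\lambda$, the last term of (6) is at most $(1-\beta)\delta/(m+\bar u)$. This proves the first claim. Near-optimality gives $R_m(\widehat\nu)\le\mathbb E_XR_m(\mu_n)+\delta$, and (3) then gives (7). ∎

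## Appendix B. Proofs of the width results

### B.1. The test models

The actions are $\pm1$ and the reference is uniform. The parameter line is divided into $J$ intervals, which we call cells. Each state carries a *pattern* $\xi\in\{-1,1\}^J$, and $\psi(y,a,x)=La\xi_j$ for $x$ in cell $j$. Under a law with cell masses $w_j$, the action $a$ has probability
$$
\frac{e^{aY}}{2\cosh Y},\qquad Y=L\sum_jw_j\xi_j .
$$
Its mean is $\tanh Y$. A network of width $n$ has at most $n$ nonzero masses. The population law $\mu$ has $w_j=1/J$.

The state records the patterns and actions up to time $T$, and is absorbing afterward. There is one resource, with budget one and no cost discount. Nothing is consumed except at action $T$, when two units are consumed if an *alarm* condition holds. The alarm is specified in each proof. Every policy then satisfies
$$
p_T=\mathbb P(\text{alarm}),\qquad q_\beta=\beta^Tp_T.\tag{B.1}
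$$

### B.2. The leading constants

Let $S$ be the sum of $H$ independent signs of mean $\tanh y$, and write $\mathsf P_y$ for their law. For $0<b\le H$, put $\phi(y)=\mathsf P_y(S\ge b)$. The following bound is uniform in the weights of the network.

**Proposition 7 (Risk under a random pattern).** *Let $\xi$ be uniform, and let $w$ be a probability vector with at most $n$ nonzero entries. For $v>0$ and $D=vL^2/(n+vL)$,*
$$
\log\frac{\mathbb E\phi(Y)}{\phi(0)}\ge D\Bigl(b-\frac v2-\frac{HD}2-\frac H{2v}\Bigr).\tag{B.2}
$$

*Proof.* We first show that shrinking $Y$ cannot increase $\mathbb E\phi(Y)$. The law of $|S|$ under $\mathsf P_y$ has density $\cosh(y|S|)/\cosh^Hy$ relative to its law under $\mathsf P_0$. For $y_2\ge y_1\ge0$, the ratio $\cosh(y_2u)/\cosh(y_1u)$ is nondecreasing in $u\ge0$. Hence $\phi(y)+\phi(-y)=\mathsf P_y(|S|\ge b)$ is nondecreasing in $y\ge0$. Since $Y$ is symmetric,
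$$
\mathbb E\phi(Y)\ge\mathbb E\phi(tY),\qquad0\le t\le1.\tag{B.3}
$$
Let $\bar b\ge b$ be the mean of $S$ under $\mathsf P_0$ conditioned on $S\ge b$. Jensen's inequality under this conditional law, and $\log\cosh y\le y^2/2$, give
$$
\phi(y)\ge\phi(0)\exp(\bar by-Hy^2/2),\qquad y\in\mathbb R.\tag{B.4}
$$

Next we choose $t$. Put $\Lambda_t(u)=\log\mathbb Ee^{utY}=\sum_j\log\cosh(utLw_j)$ and $z_j=vLw_j$. We have $\tanh z\ge z/(1+z)$ for $z\ge0$, and $z^2/(1+z)$ is convex. Therefore
$$
\Lambda_1'(v)=\frac1v\sum_jz_j\tanh z_j\ge\frac nv\,\frac{(vL/n)^2}{1+vL/n}=D .
$$
Since $\Lambda_0'(v)=0$, there is a $t\in(0,1]$ with $\Lambda_t'(v)=D$. The function $\Lambda_t'$ is concave on $[0,\infty)$ and vanishes at zero. It follows that
$$
\Lambda_t(v)\ge vD/2,\qquad\Lambda_t''(v)\le D/v .
$$
Under the law of $\xi$ tilted by $e^{vtY}$, the variable $tY$ thus has mean $D$ and variance at most $D/v$. Jensen's inequality under the tilted law gives
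$$
\log\mathbb E\exp\Bigl(\bar b\,tY-\frac H2(tY)^2\Bigr)\ge\frac{vD}2+(\bar b-v)D-\frac H2\Bigl(D^2+\frac Dv\Bigr).
$$
Combining this with (B.3), (B.4) and $\bar b\ge b$ proves (B.2). ∎

*Proof of Theorem 5.* Fix $\eta_0\in(0,1)$. Both claimed widths tend to infinity, so rounding is negligible. In (ii), $\theta/(1-\beta)\to1$.

*Upper bound in (i).* If $n\ge(1+\eta_0)L^2H\ell/\lambda$, then $\varepsilon\le\lambda/((1+\eta_0)\ell)\le C_0$. Hence $M(\varepsilon,\ell)=(1+o(1))\varepsilon\ell\le\lambda$ eventually, and Theorem 1 applies.

*Upper bound in (ii).* Let $n\ge(1+\eta_0)L^2\ell^2/(4\theta\lambda)$, so that $N\ge\ell/(4C_0)$. Apply Theorem 2 with $\eta=\ell^{-1/2}$ and with $\lambda'=\lambda/\sqrt{1+\eta_0}$ in place of $\lambda$. Then $c_\eta\to1$ and $2\sqrt{\lambda'N}\ge(1+\eta_0)^{1/4}\ell$, so the last term of (6) is $o(\alpha)$. The first term is at most $\alpha e^{\lambda'-\lambda}$. Since $\lambda\ge\lambda_0$, the factor $e^{\lambda'-\lambda}$ is at most a constant below one. The sum is eventually at most $\alpha$.

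*Lower bound in (i).* Let $n=\lfloor(1-\eta_0)L^2H\ell/\lambda\rfloor$. Then $\varepsilon$ is bounded and $\varepsilon\ge\lambda/((1-\eta_0)\ell)$. Define $\omega>1$ by $\omega^3=1+\eta_0/(1+C_0)$. We have
$$
(\ell+\lambda)\frac\varepsilon{1+\varepsilon}\ge\lambda\,\frac{\ell+\lambda}{(1-\eta_0)\ell+\lambda}\ge\omega^3\lambda.\tag{B.5}
$$
Put $b=\sqrt{2H(\ell+\lambda)/\omega}$. Then $b/\sqrt H\to\infty$ and $b/H\to0$. In this range, the moderate deviation theorem for independent signs [6, Theorem 3.7.1] states that $\log\phi(0)=-(1+o(1))b^2/(2H)$. Thus $\phi(0)>\alpha e^{-\lambda}$ eventually, and we can choose $\varrho\in(0,1)$ with
$$
\alpha e^{-\omega\lambda}<\varrho\,\phi(0)<\alpha e^{-\lambda}.
$$

In the test model, draw one uniform pattern and keep it for all $H$ actions. If the sum of the actions is at least $b$, raise the alarm with probability $\varrho$. The risk of any law is then $\varrho\,\mathbb E\phi(Y)$. For the population law, $Y\to0$ in probability as $J\to\infty$. We fix $J$ so large that $p_T(\mu)<\alpha e^{-\lambda}$.

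For a network, apply Proposition 7 with $v=b/(1+\varepsilon)$. Since $vL/n=v\varepsilon/(LH)\to0$, we have $D=(1+o(1))v\varepsilon/H$. Also $H/v=o(b)$, so the bracket in (B.2) equals $(1+o(1))b/2$. By (B.5), the right side of (B.2) is
$$
(1+o(1))\frac{b^2}{2H}\,\frac\varepsilon{1+\varepsilon}\ge(1+o(1))\,\omega^2\lambda\ge\omega\lambda
$$
eventually. This bound depends neither on $J$ nor on the network. Every network of width $n$ therefore has risk at least $\varrho\,\phi(0)e^{\omega\lambda}>\alpha$.

*Lower bound in (ii).* Take $T=\lfloor\ell/(2\theta)\rfloor$ and $\alpha'=\alpha\beta^{-T}$. Then $\ell'=\log(1/\alpha')$ satisfies $\ell/2\le\ell'\le\ell/2+\theta$. Hence $\lambda\le2C_0\ell'$ and $H/\ell'\to\infty$. Apply the preceding construction with tolerance $\alpha'$. By (B.1), $q_\beta(\mu)<\alpha e^{-\lambda}$, while $q_\beta>\alpha$ for every network of width
$$
\Bigl\lfloor(1-\eta_0)\frac{L^2H\ell'}\lambda\Bigr\rfloor=(1-\eta_0+o(1))\frac{L^2\ell^2}{4\theta\lambda}.
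$$
Since $\eta_0$ was arbitrary, both parts follow. ∎

### B.3. Large margins

*Proof of Theorem 6.* The positive constants below depend only on $L$.

*Upper bounds.* For $\ell\ge1$ we have $M(\varepsilon,\ell)\le6\varepsilon\ell+8\varepsilon^2$. Theorem 1 therefore applies when
$$
n\ge L^2H\bigl(12\,\ell/\lambda+4/\sqrt\lambda\bigr).
$$
Rounding changes only the constant, because $H/\sqrt\lambda\ge1$.

For the geometric risk, take $H=\lceil(\ell+1)/\theta\rceil$ and $\Phi=\mathbb E[\beta^\tau\mathbf 1_{\{\tau<H\}}]$. Then $\Phi\le q_\beta\le\Phi+\alpha/e$. Apply the same bound to $\Phi$ with tolerance $\alpha/2$ and margin $\lambda-\log2$. The hypothesis implies $\theta\le c$, so $H$ has order $\ell/\theta$.

*A common test for the lower bounds.* We may assume $H\ge8$. Let $h$ be the largest odd integer not exceeding $H/2$, so that $h\ge H/4$. One pattern $\xi^*$ is kept for the last $h$ actions, and $Y^*=L\sum_jw_j\xi_j^*$. For a level $D\in(0,1)$, the alarm is raised if these actions sum to at least $hD/2$. Suppose that

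- (a) every network of width $n$ has $\tanh Y^*\ge D$ with probability at least $\varpi$, where $\varpi>2\alpha$;
- (b) under the population law, $Y^*\to0$ in probability as $J\to\infty$;
- (c) $hD^2>16\lambda$.

Given $\tanh Y^*\ge D$, Chebyshev's inequality shows that the alarm has probability at least $1-4/(hD^2)\ge1/2$. Every network thus has risk at least $\varpi/2>\alpha$. By (b) and Hoeffding's inequality, the population risk tends to a limit of at most $e^{-hD^2/8}<e^{-2\lambda}\le\alpha e^{-\lambda}$. Hence (1) fails for large $J$. We give two constructions of $\xi^*$.

*A random pattern.* Let $\xi^*$ be uniform, so that (b) holds. Put $k=\min\{n,\lfloor\ell/3\rfloor\}$. Divide the support of $w$ into at most $k$ groups of at most $2n/k$ cells each. Let $w_G$ be the vector of masses in a group $G$.

A weighted sum of independent fair signs has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$,
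$$
\sum_{j\in G}w_j\xi_j^*\ge\tfrac12\|w_G\|_2\ge\|w_G\|_1\sqrt{k/(8n)} .
$$
The groups are independent. Hence $Y^*\ge L\sqrt{k/(8n)}$ with probability at least $(3/32)^{\ell/3}$, which exceeds $2\alpha$ for $\ell\ge4$. Thus (a) holds with $D^2\ge c_1\min\{1,\ell/n\}$. For small $c$, condition (c) follows from $\lambda\le cH$ and $n\le cH\ell/\lambda$. This gives the first term of (8).

*A learned pattern.* Let $n\le h$. The first $h$ actions are taken at independent uniform patterns $\xi^{(t)}$. The environment then switches to the pattern
$$
\xi_j^*=\operatorname{sign}\sum_{t<h}\chi_j^{(t)},\qquad\chi^{(t)}=a_t\xi^{(t)} .
$$
Write $\sigma(u)=1/(1+e^{-u})$. The vectors $\chi^{(t)}$ are independent, each with density $2\sigma(2L\langle w,\chi\rangle)$ relative to the uniform law. Their joint density is at most $2^h$, and under the uniform law $\xi^*$ is uniform. This proves (b).

On $[-2L,2L]$ we have $(\log\sigma)'\ge\sigma(-2L)$. Given all other coordinates, the log odds of $\chi_j^{(t)}=1$ are therefore at least $4L\sigma(-2L)w_j$. Its conditional mean is at least
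$$
m_j=\tanh\bigl(2L\sigma(-2L)w_j\bigr).
$$
Revealing the coordinates one at a time, we can couple the $\chi_j^{(t)}$ so that they dominate independent signs of means $m_j$.

As a function of $u$, the mean of the majority of $h$ independent signs of mean $u$ has derivative
$$
h\binom{h-1}{(h-1)/2}2^{1-h}(1-u^2)^{(h-1)/2}.
$$
This is nonnegative, and it is at least $\sqrt h/3$ for $0\le u\le h^{-1/2}$. Majority is monotone, so the $\xi_j^*$ dominate independent signs of means
$$
e_j=c_2\min\{1,\sqrt h\,w_j\},\qquad0<c_2\le1 .
$$
Generate the $j$th such sign by drawing an indicator $I_j$ of mean $e_j$. The sign is $+1$ if $I_j=1$ and is fair otherwise. Put $W=\sum_jw_jI_j$. By symmetry of the fair signs, $Y^*\ge LW$ with conditional probability at least $1/2$ given the indicators.

It remains to bound $W$ from below. Put $B=\min\{1,\sqrt h/n\}$. Convexity gives
$$
\mathbb EW\ge c_2\sum_j\frac{\sqrt h\,w_j^2}{1+\sqrt h\,w_j}\ge\frac{c_2\sqrt h}{n+\sqrt h}\ge\frac{c_2B}2 .
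$$
The largest mass $w_*$ satisfies $w_*\le2\,\mathbb EW/c_2$. Indeed, if $w_*\ge h^{-1/2}$, then $\mathbb EW\ge c_2w_*$. Otherwise $w_*<h^{-1/2}\le B$, because $n\le h$. Consequently
$$
\operatorname{Var}W\le w_*\,\mathbb EW\le\frac2{c_2}(\mathbb EW)^2 .
$$
The Paley–Zygmund inequality gives $\mathbb P(W\ge\mathbb EW/2)\ge c_2/12$. Hence $Y^*\ge Lc_2B/4$ with probability at least $\varpi=c_2/24$, which exceeds $2\alpha$ when $C$ is large.

Thus (a) holds with $D^2\ge c_3\min\{1,h/n^2\}$. For small $c$, both (c) and $n\le h$ follow from $\lambda\le cH$ and $n\le cH/\sqrt\lambda$. This gives the second term of (8). The larger of the two terms is at least half their sum.

*The geometric risk.* Apply both constructions with $T=\lfloor\ell/(2\theta)\rfloor$ and tolerance $\alpha\beta^{-T}$. Then $H\ge\ell/(2\theta)$, and the logarithm of the inverse tolerance lies in $[\ell/2,\ell]$. By (B.1), the lower bound for $n_\beta$ follows after adjusting $c$ and $C$. ∎

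**Remark 8 (Smooth features).** The lower bounds persist under the smoothness condition of [10, Assumption 1(a)]. Let the initial state contain an offset drawn uniformly from $\{0,1/K,\dots,(K-1)/K\}$, and place the cell boundaries at $1,\dots,J-1$ plus this offset. Interpolate the feature smoothly within distance $1/(3K)$ of each boundary.

A given unit lies in an interpolation zone for at most one offset. With probability at least $1-n/K$, the analysis of a network is therefore unchanged. Our lower bounds on its risk are uniform and exceed $\alpha$ strictly, so they still exceed $\alpha$ for large $K$. For $\mu$ uniform on $[0,J]$, the score is a combination of the signs with coefficients $O(1/J)$, and it tends to zero as before. Finally, dilating the parameter line makes the bounds on the first two derivatives as small as desired.

## References

[1] A. Agazzi and J. Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. ICLR, 2021.

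[2] R. Atar, K. Chowdhary and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[4] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[6] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[8] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132, 1997.

[9] J.-M. Leahy, B. Kerimkulov, D. Šiška and Ł. Szpruch. Convergence of policy gradient for entropy regularized MDPs with neural network approximation in the mean-field regime. ICML, 2022.

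[10] P. Malo, L. Viitasaari, A. Suominen, E. Vilkkumaa and O. Tahvonen. The price of failure risk: Clipped barrier policy gradients with convex regularization. arXiv:2411.19193.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[12] V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. ICML, 2017.

[13] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

[14] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[15] E. Rapoport, E. Cohen and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700.

[16] R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[17] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
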